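# Cross-Validation under Nonstationary Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandi, Corradi and Wilhelm (2016) show that leave-one-out cross-validation is optimal for the average squared error (ASE) when the regressor is a β-recurrent Markov chain, whatever the value of β. Their conditions force a bounded regressor to be positive recurrent. We show that the conclusion does not extend to bounded nonstationary regressors, and we measure the failure in a regime-switching model. The regressor is redrawn uniformly from [0,1] at stopping times of iid Gaussian errors, the durations have tail index β, and the kernel is uniform. We consider sign-symmetric switching rules for which a truncated version of Wald's ratio has a limit, and suitable polynomial ranges of bandwidths.

If the mean duration is finite, cross-validation is optimal. If 1/2 < β < 1 and the regression function is smooth and nonconstant, the ratio of the attained ASE to the smallest ASE converges to a constant. We find its exact worst-case value, which exceeds one, is determined by one of Davis's sharp martingale constants, and diverges as β ↓ 1/2. For every β ≤ 1/2, some rule and some smooth regression function make the ratio diverge polynomially. For smooth regression functions, a one-term correction restores optimality whenever the limiting Wald ratio is positive.

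*Keywords:* Bandwidth Selection, Recurrence, Optional Stopping, Square-Root Boundaries.

## 1 Introduction

Many persistent economic series, such as interest rates and valuation ratios, stay in a bounded range. One way to reconcile boundedness with extreme persistence is to let the level of a series shift occasionally, with heavy-tailed times between shifts (see Liu (2000) and Diebold and Inoue (2001)). The timing of a shift may well depend on the shocks accumulated since the previous one. We ask whether cross-validation can be trusted when such a series is the regressor in a kernel regression.

The optimality of leave-one-out cross-validation is known for independent data (Härdle and Marron (1985)), fixed designs (Li (1987)) and mixing data (Härdle and Vieu (1992)). Benhenni et al. (2022) obtain related results for fixed designs with martingale difference errors. Serially correlated errors can destroy optimality (Chu and Marron (1991)), but feedback from iid errors to future regressors is usually considered harmless (Bergmeir et al. (2018)). Bandi, Corradi and Wilhelm (2016), henceforth BCW, carry this view over to nonstationary data. They establish ASE optimality for β-recurrent Markov chains, for every β in (0,1].

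BCW work with chains for which compact sets are small. Small sets have finite invariant measure, so a bounded chain of this kind is positive recurrent. Their theorem therefore concerns nonstationarity caused by long excursions away from the region of estimation. It leaves open nonstationarity caused by long stays inside that region.

This paper shows that the degree of recurrence matters in the second case. Our errors are iid and independent of all current and past regressors, and they affect only the time at which the regressor next moves. Under the assumptions of Section 2, this is enough to change the effective number of degrees of freedom in each smoothing window from 1 to a number κ. The ASE then charges κ per window, whereas cross-validation charges 2 − κ. When durations have a finite mean, Wald's identity gives κ = 1 and the charges agree.

For each β < 1 we determine exactly which values of κ can occur. They form an interval around 1, which lies inside (0,2) if and only if β > 1/2. This yields the exact worst-case loss for β > 1/2 and examples with unbounded loss for every β ≤ 1/2. The threshold is the recurrence index of the random walk.

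The endpoints of the interval are the squares of the constants that Davis (1976) found in the moment inequalities for stopped Brownian motion. We adapt his method of special functions (see also Wang (1991)). Our extremal rules use the square-root boundaries of Breiman (1967), Shepp (1967) and Novikov (1971). It is also known that optional stopping can inflate the normalized risk of a sample mean (Shin et al. (2019)). To our knowledge, the exact range of κ and its consequences for bandwidth selection are new.

Section 2 describes the model. Sections 3 and 4 treat β > 1/2 and β ≤ 1/2. Section 5 gives a corrected criterion, and Section 6 concludes. Proofs are in the appendix.

## 2 The Model

Let $W$ be a standard Brownian motion with respect to some filtration. Let $\tau$ be a stopping time with values in $\{1,2,\dots\}$, which we call the *switching rule*. Take iid copies $(W^i,\tau_i)$ of $(W,\tau)$ and, independently, iid levels $V_i$ that are uniform on $[0,1]$.

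Regimes follow one another, and regime $i$ lasts $\tau_i$ periods. During this regime $X_t=V_i$, and the errors $u_t$ are the increments $W^i_s-W^i_{s-1}$, $s=1,\dots,\tau_i$. We observe $(X_t,Y_t)$ for $t\le n$, where
$$Y_t=g(X_t)+u_t$$
and $g$ is measurable. The $u_t$ are iid standard normal, and $u_t$ is independent of $(X_1,\dots,X_t,u_1,\dots,u_{t-1})$.

**Assumption 1.**

1. *$(\tau,W_{\cdot\wedge\tau})$ and $(\tau,-W_{\cdot\wedge\tau})$ have the same law.*
2. *Either $E\tau<\infty$, in which case we set $\beta=1$, or $P(\tau>t)$ is regularly varying with index $-\beta$ for some $\beta\in(0,1)$.*
3. *The following limit, called the Wald ratio, exists:*
$$\kappa=\lim_{t\to\infty}\frac{E[W_\tau^2;\ \tau\le t]}{E[\tau;\ \tau\le t]}.$$

If $E\tau<\infty$, Wald's second identity gives $\kappa=1$. The same value arises for every β when $\tau$ is independent of $W$.

**Remark 1.** The level and the errors observed so far in the current regime form a Markov chain that regenerates at each switch. Its regeneration times have the law of $\tau$, so Assumption 1.2 is the tail condition behind β-recurrence (Karlsen and Tjøstheim (2001)). The regressor is a bounded coordinate of this chain and is not itself Markov. When $\beta<1$, every interval of levels has infinite invariant mass. Our examples thus lie outside the hypotheses of BCW and do not contradict their theorem. □

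We use the Nadaraya–Watson estimator with the uniform kernel,
$$\widehat g_h(x)=\frac{\sum_{t\le n}Y_t1\{|X_t-x|\le h\}}{\sum_{t\le n}1\{|X_t-x|\le h\}},$$
and write $\widehat g_{t,h}$ for the version that omits observation $t$. The two criteria are
$$CV_n(h)=\frac1n\sum_{t\le n}\big(Y_t-\widehat g_{t,h}(X_t)\big)^2,\qquad d_n(h)=\frac1n\sum_{t\le n}\big(\widehat g_h(X_t)-g(X_t)\big)^2 .$$

Let $T_n$ be the number of regimes begun by time $n$. It is observed, and $T_n=n^{\beta+o_p(1)}$. Like BCW, we search between two powers of the effective sample size:
$$H_n=\big[T_n^{-\underline\eta},\,T_n^{-\overline\eta}\big],\qquad 0<\overline\eta<\underline\eta<1 .$$
Both criteria are well defined on $H_n$ with probability approaching one. Let $\widehat h_n$ and $\widetilde h_n$ be any minimizers of $CV_n$ and $d_n$ over $H_n$, and set
$$\rho_n=d_n(\widehat h_n)/d_n(\widetilde h_n).$$
Cross-validation is *optimal* if $\rho_n\to_p1$.

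## 3 The Cross-Validated Bandwidth for β > 1/2

The main result of this section rests on three lemmas. Let $B_n(h)$ be the value that $n\,d_n(h)$ would take, with the same regressors, if each $Y_t$ were replaced by $g(X_t)$.

**Lemma 1.** *Let Assumption 1 hold. For any $g$, uniformly in $h\in H_n$,*
$$n\,d_n(h)=B_n(h)+\frac{\kappa}{2h}+o_p\Big(B_n(h)+\frac1h\Big),$$
$$n\,CV_n(h)-\sum_{t\le n}u_t^2=B_n(h)+\frac{2-\kappa}{2h}+o_p\Big(B_n(h)+\frac1h\Big).$$

Fitting the noise lowers the residual sum of squares by κ per window. Leaving one observation out adds 2 per window, when the correct amount is 2κ.

To describe the possible values of κ, let $A_\beta$, for $0<\beta<1$, be the positive zero of the confluent hypergeometric function
$$M(z)={}_1F_1\big(-\beta;\tfrac12;\tfrac{z^2}{2}\big).$$
For $1/2<\beta<1$, let $a_\beta$ be the positive zero of
$$D(z)=\int_0^\infty s^{-2\beta-1}\big(e^{-zs-s^2/2}-1+zs\big)\,ds .$$
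This is the largest zero of the parabolic cylinder function of order $2\beta$. For $\beta\le1/2$, set $a_\beta=0$. Define two rules,
$$\tau^+=\big\lceil\inf\{t\ge1:|W_t|\ge A_\beta\sqrt t\}\big\rceil,\qquad \tau^-=\big\lceil\inf\{t\ge\theta:|W_t|\le a_\beta\sqrt t\}\big\rceil .$$
Here $\theta=1$ if $\beta\ge1/2$. Otherwise $\theta$ is drawn at time zero, independently of $W$, with $P(\theta>t)=t^{-\beta}$ for $t\ge1$. The first rule switches when the $t$-statistic of the accumulated shocks becomes large, and the second when it becomes small.

**Lemma 2.** *Fix $0<\beta<1$. As $\tau$ ranges over the rules that satisfy Assumption 1 with index β, the Wald ratio takes exactly the values in $[a_\beta^2,A_\beta^2]$. The endpoints are attained by $\tau^-$ and $\tau^+$. Moreover, $1<A_\beta^2<1/\beta$, and $0<a_\beta^2<2\beta-1$ if $\beta>1/2$.*

Thus both charges in Lemma 1 are positive for all rules precisely when $\beta>1/2$.

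It remains to evaluate $B_n$. For $\beta<1$, let $q$ be a continuous increasing function with $mP(\tau>q(m))\to1$. It is regularly varying with index $1/\beta$.

**Lemma 3.** *Let Assumption 1 hold with $1/2<\beta<1$, and let $g\in C^1[0,1]$ be nonconstant. There is $c_g\in(0,\infty)$ such that, almost surely and uniformly in $h\in H_n$,*
$$B_n(h)=(c_g+o(1))\,h\,q(T_nh).$$

A few long regimes dominate each window, so the first-order bias does not average out. This is why $B_n$ grows like $h^{1+1/\beta}$ instead of $h^4$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $0<\kappa<2$, which is always the case when $\beta>1/2$, then for any $g$,*
$$\rho_n\le\max\Big\{\frac{\kappa}{2-\kappa},\frac{2-\kappa}{\kappa}\Big\}+o_p(1).$$
*In particular, cross-validation is optimal if $\kappa=1$.*

*(b) Let $1/2<\beta<1$, let $g\in C^1[0,1]$ be nonconstant, and let $\overline\eta\le1/3$ and $\underline\eta\ge1/2$. Then*
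$$\frac{\widehat h_n}{\widetilde h_n}\to_p r=\Big(\frac{2-\kappa}{\kappa}\Big)^{\beta/(1+2\beta)},\qquad \rho_n\to_p\Lambda(\beta,\kappa)=\frac{\beta r^{1+1/\beta}+(1+\beta)/r}{1+2\beta}.$$
*Cross-validation is then optimal if and only if $\kappa=1$.*

For durations independent of the errors, the optimality in (a) is what the fixed-design theory of Li (1987) suggests. Part (b) shows that feedback overturns it.

**Corollary 1.** *In the setting of Theorem 1(b), the largest limit of $\rho_n$ over all rules with index β is $\Lambda^*(\beta)=\Lambda(\beta,a_\beta^2)$, and $\tau^-$ attains it. We have $1<\Lambda^*(\beta)<\infty$, and $\Lambda^*(\beta)\to\infty$ as $\beta\downarrow1/2$.*

| β | $a_\beta^2$ | $A_\beta^2$ | $\Lambda^*(\beta)$ |
|---|---|---|---|
| 0.90 | 0.69 | 1.09 | 1.05 |
| 0.75 | 0.30 | 1.26 | 1.42 |
| 0.60 | 0.056 | 1.49 | 3.9 |

Table 1: Rounded values of the extreme Wald ratios and of the worst-case loss.

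## 4 The Cross-Validated Bandwidth for β ≤ 1/2

In this range, bounds on the bias suffice.

**Lemma 4.** *Let Assumption 1 hold with $\beta\le1/2$, and let $g\in C^1[0,1]$ be nonconstant. There is $c>0$ such that, for every $\varepsilon>0$, almost surely for all large $n$ and all $h\in H_n$,*
$$c\,h\,q(T_nh)\le B_n(h)\le T_n^{\varepsilon}\,h^{2-1/(2\beta)}\,q(T_nh).$$

Either charge in Lemma 1 can now fail to be positive, and the two possibilities lead to different failures.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) There is $\beta^*\in(3/8,1/2)$ such that rules with $\kappa>2$ exist if and only if $\beta<\beta^*$. Take such a rule. Suppose that $g$ is constant, or that $g\in C^1[0,1]$ and $\underline\eta>2/(1+6\beta)$. Then $\widehat h_n/\min H_n\to_p1$, and $P(\rho_n\ge T_n^{c})\to1$ for some $c>0$. For constant $g$, $\rho_n=(1+o_p(1))T_n^{\underline\eta-\overline\eta}$.*

*(b) Let $3/8\le\beta\le1/2$ and $\tau=\tau^-$. Let $g\in C^1[0,1]$ be nonconstant, and let $\overline\eta\le1/3$ and $\underline\eta\ge3/4$. Then $P(\rho_n\ge T_n^{1/7})\to1$.*

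Together the two parts cover every $\beta\in(0,1/2]$. The number $\beta^*$ solves ${}_1F_1(-\beta;\frac12;1)=0$ and is approximately 0.399. In (a), cross-validation rewards additional windows and goes to the smallest bandwidth on offer, even when there is no signal. In (b), the shocks within each completed regime nearly cancel, and cross-validation smooths away noise that is not there.

## 5 A Corrected Criterion

The Wald ratio can be estimated from the short regimes. Let $\widehat S_i$ be the sum of the residuals in regime $i$, computed with the bandwidth $T_n^{-\overline\eta}$. Define
$$\widehat\kappa=\frac{\sum_{i<T_n}\widehat S_i^{\,2}\,1\{\tau_i\le\log T_n\}}{\sum_{i<T_n}\tau_i\,1\{\tau_i\le\log T_n\}},\qquad CV_n^*(h)=CV_n(h)+\frac{\widehat\kappa-1}{nh}.$$

**Theorem 3.** *Let Assumption 1 hold with $\kappa>0$, and let $g\in C^1[0,1]$. If $h_n^*$ minimizes $CV_n^*$ over $H_n$, then $d_n(h_n^*)/d_n(\widetilde h_n)\to_p1$.*

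The correction requires neither β nor the rule. It applies to every rule in Theorems 1 and 2(a).

## 6 Conclusions

Recurrence and iid errors do not by themselves make cross-validation optimal. In the model studied here, its validity depends on Wald's identity, and β determines exactly how far that identity can fail. The worst-case loss is absent for finite mean durations, a constant factor for 1/2 < β < 1, and unbounded for β ≤ 1/2. The exact constants are proved for the uniform kernel and sign-symmetric rules. We make no claim about their values in other cases.

## A Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. For $\beta<1$ we use Potter's bounds and Karamata's theorem (Bingham et al. (1987)). The latter gives
$$E[\tau\wedge t]\sim\frac{tP(\tau>t)}{1-\beta},\qquad E[\tau;\tau\le t]\sim\frac{\beta\,tP(\tau>t)}{1-\beta}.\tag{1}$$

### A.1 Proofs of Section 3

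We first consider a deterministic number $k\to\infty$ of regimes. Statements are uniform in $h\in[k^{-\underline\eta},k^{-\overline\eta}]$. Put
$$I_i=\{j\le k:|V_j-V_i|\le h\},\qquad m_i=|I_i|,\qquad N_i=\sum_{j\in I_i}\tau_j .$$
Let $S_i$ and $Q_i$ be the sum and the sum of squares of the errors in regime $i$.

By Chernoff's bound and the Borel–Cantelli lemma, almost every sequence of levels has the following property. For each $\delta>0$, the number of $i\le k$ with $V_i\in I$ is $(1+o(1))k|I|$, uniformly over intervals $I\subset[0,1]$ of length at least $\delta k^{-\underline\eta}$. We condition on such a sequence. Then $m_i\asymp kh$, with $m_i=(2+o(1))kh$ when $V_i\in[h,1-h]$, and
$$\sum_{i\le k}\frac1{m_i}=\frac{1+o(1)}{2h}.\tag{2}$$

As $h$ varies, the system $(I_1,\dots,I_k)$ takes at most $k^2$ values. By (2), two bandwidths that give the same system have ratio $1+o(1)$. To control a function of this system almost surely and uniformly in $h$, it therefore suffices to have failure probability $O(k^{-4})$ at each $h$.

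Divide $[0,1]$ into $\lceil1/h\rceil$ equal *cells* $J$, and let $J^+$ be the set of points within distance $h$ of $J$. The cells fall into six classes, within each of which the sets $J^+$ are disjoint. Any two regimes with levels in an interval of length $h$ belong to each other's windows. Hence, for arbitrary positive durations,
$$\sum_{V_i\in J}\frac{\tau_i}{N_i}\le1,\qquad\sum_{i\in I_j}\frac{\tau_i}{N_i}\le2 .\tag{3}$$
The second bound is the device of Stone (1977).

Let $\zeta_k$ be the largest of $(W^i_s)^2/s$ and $(W^i_s-W^i_{s-1})^2$ over $i\le k$ and $s=1,\dots,\tau_i$. Then
$$P(\zeta_1>x)\le P(\tau>e^{x/4})+4e^{-x/4}\le Ce^{-cx}.$$
So $\zeta_k=O(\log k)$ almost surely and in every $L^p$, $p<\infty$. Finally, define
$$U_1=\sum_i\frac{Q_i}{N_i},\qquad U_2=\sum_i\frac{S_i^2}{N_i},\qquad U_3=\sum_i\frac{\tau_i}{N_i^2}\sum_{j\in I_i}S_j^2 .$$

**Proposition 1.** *Almost surely and uniformly in $h$, $2hU_1\to1$, $2hU_2\to\kappa$ and $2hU_3\to\kappa$. This remains true if regime $k$ is cut short at an arbitrary period.*

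**Proof.** Let $\kappa_m=E[\sum_{i\le m}S_i^2/\sum_{i\le m}\tau_i]$ and $\varphi(\lambda)=Ee^{-\lambda\tau}$. Since $1/x=\int_0^\infty e^{-\lambda x}d\lambda$,
$$\kappa_m=\int_0^\infty\frac{E[W_\tau^2e^{-\lambda\tau}]}{E[\tau e^{-\lambda\tau}]}\,d\big(1-\varphi(\lambda)^m\big).$$
For $Z\ge0$ we have $E[Ze^{-\lambda\tau}]=\int_0^\infty\lambda e^{-\lambda t}E[Z;\tau\le t]\,dt$. By Assumption 1.3, the integrand is therefore bounded and tends to κ as $\lambda\downarrow0$. The integrating probability measures concentrate at zero, so $\kappa_m\to\kappa$.

Also $E[\sum_{i\le m}Q_i/\sum_{i\le m}\tau_i]\to1$, by the strong law and the integrability of $\sup_NN^{-1}\sum_{t\le N}u_t^2$.

The regimes in $I_i$ are exchangeable, so the $i$th terms of $U_2$ and $U_3$ both have mean $\kappa_{m_i}/m_i$. The same argument applies to $U_1$. By (2), the means of the three sums have the stated limits.

By (3), each cell contributes at most $\zeta_k$ to each sum. The contributions are independent within a class. The Marcinkiewicz–Zygmund inequality gives
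$$\|U_l-EU_l\|_p\le C_p\,h^{-1/2}\log k\qquad(p\ge2).$$
Since $h\le k^{-\overline\eta}$, a large $p$ gives $P(h|U_l-EU_l|>\varepsilon)=O(k^{-4})$. Cutting regime $k$ short changes at most six contributions, each by at most $\zeta_k=o(1/h)$. Q.E.D.

**Proof of Lemma 1.** Take $k=T_n$, which diverges almost surely, and let $\tau_k,S_k,Q_k$ refer to the observed part of the last regime. Define
$$b_i=\frac1{N_i}\sum_{j\in I_i}\tau_j\big(g(V_j)-g(V_i)\big),\qquad w_i=\sqrt{\tau_i}\,b_i,$$
$$z_i=\frac{S_i}{\sqrt{\tau_i}},\qquad \Pi_{ij}=\frac{\sqrt{\tau_i\tau_j}}{N_i}1\{j\in I_i\}.$$
With $y=w+\Pi z$, we have $y_i=\sqrt{\tau_i}(\widehat g_h(V_i)-g(V_i))$. Hence $n\,d_n(h)=\|y\|^2$ and $B_n(h)=\|w\|^2$. Jensen's inequality and (3) give $\|\Pi\|_{op}^2\le2$ and $\|\Pi\|_F^2=\sum_i\tau_i/N_i\le2/h$. The diagonal parts of $z'\Pi z$ and $z'\Pi'\Pi z$ are $U_2$ and $U_3$.

Condition also on the durations and on the $|z_i|$. By Assumption 1.1, the signs $e_i$ of the $z_i$ are independent and symmetric. For a vector $v$, a matrix $F$ with zero diagonal, and $x\ge1$, the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin (2013)) give
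$$P(|v'e|>x\|v\|)\le2e^{-x^2/2},\qquad P(|e'Fe|>x\|F\|_F)\le2e^{-cx}.$$
Recall that $z_i^2\le\zeta_k$, and take a union bound over the $k^2$ systems of windows. With probability approaching one, for all $h\in H_n$,
$$|w'z|+|w'\Pi z|\le C\|w\|\log k,\tag{4}$$
$$|z'\Pi z-U_2|+\big|\|\Pi z\|^2-U_3\big|\le Ch^{-1/2}\log^2k .\tag{5}$$
Since $\|w\|\le\sqrt h\,(B_n+1/h)$, both bounds are $o(B_n+1/h)$. Proposition 1 now gives the first expansion, together with
$$z'y=\frac{\kappa}{2h}+o_p(B_n+1/h).$$

In regime $i$, the leave-one-out residual is the ordinary residual divided by $1-1/N_i$. Therefore
$$n\,CV_n(h)=\sum_i\frac{Q_i-2z_iy_i+y_i^2}{(1-1/N_i)^2}=\sum_iQ_i+2U_1-2z'y+\|y\|^2+\mathrm{Rem}.$$
Because $N_i\ge m_i\ge ckh$,
$$|\mathrm{Rem}|\le \frac{C}{kh}\big(U_1+\|z\|\|y\|+\|y\|^2\big).$$
Here $\|z\|\|y\|/(kh)\le\sqrt{\zeta_k/(kh)}\,(\|y\|^2+1/h)$ and $kh\ge k^{1-\underline\eta}$. So $\mathrm{Rem}=o_p(B_n+1/h)$, and the second expansion follows. Q.E.D.

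**Proof of Lemma 2.** Write $A=A_\beta$, $a=a_\beta$ and $\mathcal LF=F''-zF'+2\beta F$.

*Step (1): the special functions.* Kummer's equation gives $\mathcal LM=0$. Write $M(z)=G(z^2)$. Then $G(x)=1-\beta x-\cdots$, and all coefficients after the first are negative. So $G$ is decreasing and strictly concave on $[0,\infty)$, the zero $A$ is unique, and $A^2<1/\beta$. Evaluating $\mathcal LM=0$ at $A$ gives
$$A^2-1=2A^2G''(A^2)/G'(A^2)>0.$$

Now let $\beta>1/2$. On $[0,\infty)$,
$$D'(z)=\int_0^\infty s^{-2\beta}\big(1-e^{-zs-s^2/2}\big)ds>0,\qquad D''(z)=\int_0^\infty s^{1-2\beta}e^{-zs-s^2/2}ds>0,$$
and $D'''<0$. Integration by parts gives $2\beta D=zD'-D''$, that is, $\mathcal LD=0$. Since $D(0)<0$, there is a unique positive zero $a$. At that point $D''=aD'$, and differentiating $\mathcal LD=0$ gives
$$D'''(a)=(a^2+1-2\beta)D'(a).$$
Hence $a^2<2\beta-1$. Finally, $zD''(z)\le D'(z)-D'(0)<D'(z)$. So $D(z)=\widetilde G(z^2)$ with $\widetilde G$ increasing and concave.

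*Step (2): the bounds.* Define
$$F_+(z)=\begin{cases}G(z^2)/G'(A^2),&|z|\le A,\\ z^2-A^2,&|z|>A,\end{cases}\qquad F_-(z)=\begin{cases}a^2-z^2,&|z|\le a,\\-\widetilde G(z^2)/\widetilde G'(a^2),&|z|>a.\end{cases}$$
The function $F_-$ is needed only for $\beta>1/2$. Both functions are $C^1$ and piecewise $C^2$, with derivatives of at most linear growth. The concavity of $G$ and $\widetilde G$ gives
$$F_+(z)\ge z^2-A^2,\qquad F_-(z)\ge a^2-z^2.\tag{6}$$
For any $b$,
$$\mathcal L(z^2-b^2)=2(1-b^2)-2(1-\beta)(z^2-b^2).$$
Since $a<1<A$, it follows that $\mathcal LF_\pm\le0$ away from the joining points. By Itô's formula, $\Phi_t=t^\beta F_\pm(W_t/\sqrt t)$ has drift $\frac12t^{\beta-1}\mathcal LF_\pm$, so it is a supermartingale for $t>0$. For $L>1$, optional stopping gives
$$E[\Phi_\tau;\,s<\tau\le Ls]\le E[\Phi_s;\tau>s]-E[\Phi_{Ls};\tau>Ls].\tag{7}$$

Let $\ell(t)=t^\beta P(\tau>t)$, which is slowly varying. We have $E[W_t^2;\tau>t]\le EW_{\tau\wedge t}^2=E[\tau\wedge t]$. By (1), the right side of (7) is thus at most $C(\ell(s)+\ell(Ls))$ for large $s$, with $C$ independent of $L$. Integration by parts, (1) and Assumption 1.3 give, as $s\to\infty$,
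$$\frac{E[\tau^\beta;\,s<\tau\le Ls]}{\ell(s)}\to\beta\log L,\qquad\frac{E[W_\tau^2\tau^{\beta-1};\,s<\tau\le Ls]}{\ell(s)}\to\kappa\beta\log L .$$
By (6), both $(\kappa-A^2)\beta\log L$ and $(a^2-\kappa)\beta\log L$ are at most $2C$. Letting $L\to\infty$ gives $a^2\le\kappa\le A^2$.

*Step (3): attainment.* The rules $\tau^\pm$ depend on $W$ only through $|W|$, so they are symmetric. Let $\sigma^\pm$ be the times before rounding. We claim that $P(\sigma^\pm>t)\sim c_\pm t^{-\beta}$ with $c_\pm>0$.

The process $e^{-s/2}W_{e^s}$ is a stationary Ornstein–Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. When the process is killed on leaving an interval, its generator is self-adjoint with discrete spectrum in $L^2$ of the normal law. The following functions are positive Dirichlet eigenfunctions with eigenvalue $-\beta$:

- $M$ on $(-A,A)$;
- $D$ on $(a,\infty)$, if $\beta>1/2$;
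- $z$ on $(0,\infty)$, if $\beta=1/2$.

They are therefore the ground states. By the spectral expansion, the probability of survival up to time $s=\log t$ is asymptotic to $ce^{-\beta s}$.

The remaining case is $\sigma^-$ with $\beta<1/2$. By scaling, $\sigma^-$ has the law of $\theta\sigma'$, where $\sigma'$ is an independent copy of the first zero of $W$ after time 1. Since $\sigma'$ has tail index 1/2,
$$t^\beta P(\sigma^->t)=E\min(t,\sigma')^\beta\to E(\sigma')^\beta<\infty .$$
This proves the claim.

Let $b=A$ for $\tau^+$ and $b=a$ for $\tau^-$. On $\{\sigma>1\}$ we have $|W_\sigma|=b\sqrt\sigma$, and always $E(W_\tau-W_\sigma)^2\le1$. Hence $|W_\tau|-b\sqrt\tau$ is square integrable. Since $E[\tau;\tau\le t]\to\infty$, we obtain $\kappa=b^2$.

Finally, choose $\tau^+$ with probability $\pi$ and $\tau^-$ otherwise, by a coin toss at time zero. The Wald ratio is then the average of $A^2$ and $a^2$ with weights proportional to $\pi c_+$ and $(1-\pi)c_-$. This gives every intermediate value. Q.E.D.

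The proofs of Lemmas 3 and 4 use a bound on trimmed sums. For a set of regimes, let $R$ be the total duration minus the longest duration. It is nondecreasing in the set and in each duration. Write $R_J$ for its value on $\{i\le k:V_i\in J^+\}$, and put
$$\xi_J=\frac{\sum_{V_i\in J}\tau_ib_i^2}{h^2q(kh)} .$$
For $g\in C^1$ we have $|b_i|\le Ch(N_i-\tau_i)/N_i$. Hence $\tau_ib_i^2\le Ch^2\min(\tau_i,N_i-\tau_i)$, and
$$\xi_J\le CR_J/q(kh).\tag{8}$$

**Proposition 2.** *Let $\beta<1$.*

*(i) For $0<p<2\beta$ and a fixed set of at most $Cm$ regimes, $E(R/q(m))^p$ is bounded as $m\to\infty$.*

*(ii) If $\beta>1/2$, there is $\delta>0$ such that, almost surely for large $k$ and all $h$, $\max_JR_J\le h^{-1+\delta}q(kh)$.*

*(iii) If $\beta\le1/2$ and $\varepsilon>0$, then almost surely for large $k$ and all $h$, $\sum_JR_J\le k^\varepsilon h^{-1/(2\beta)}q(kh)$.*

**Proof.** (i) For $x\ge1$, put $v=x^{1-\varepsilon}q(m)$. If at most one duration exceeds $v$, then $R\le\sum_i(\tau_i\wedge v)$. Therefore
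$$P(R>xq(m))\le\big(CmP(\tau>v)\big)^2+e^{-x^\varepsilon}\big(Ee^{(\tau\wedge v)/v}\big)^{Cm}.$$
By Potter's bounds, the first term is at most $Cx^{-2(1-\varepsilon)(\beta-\varepsilon)}$. By (1),
$$Ee^{(\tau\wedge v)/v}\le1+2E[\tau\wedge v]/v\le1+C/m,$$
so the second term is at most $Ce^{-x^\varepsilon}$. Take $\varepsilon$ small.

(ii) and (iii). Round $k$ and $h$ up to powers of two, $k'$ and $h'$. Each $J^+$ lies in one of the $O(1/h)$ intervals $[lh',(l+4)h']$, and each such interval serves a bounded number of cells. By monotonicity, it suffices to bound the trimmed sums of the first $k'$ regimes over these intervals.

For (ii), choose $p\in(1,2\beta)$ and $\delta>0$ with $p(1-\delta)>1$. By (i) and Markov's inequality, the failure probability for a pair $(k',h')$ is at most $Ch^{p(1-\delta)-1}\le Ck^{-c}$.

For (iii), take $p<2\beta\le1$ and use $(\sum x_l)^p\le\sum x_l^p$. The failure probability is at most $Ck^{-\varepsilon p}h^{p/(2\beta)-1}$. This is $O(k^{-c})$ when $p$ is close to $2\beta$.

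There are $O(\log k')$ values of $h'$ for each $k'$, so these probabilities are summable along powers of two. Q.E.D.

**Proof of Lemma 3.** By (8) and Proposition 2, the $\xi_J$ have bounded $p$th moments for some $p>1$. Almost surely, they are eventually all at most $Ch^{-1+\delta}$. Truncating them at this level changes $\sum_JE\xi_J$ by $o(1/h)$.

The truncated variables have total variance $O(h^{-2+\delta})$. By Bernstein's inequality within each class, their sum deviates from its mean by more than $\varepsilon/h$ with probability at most $C\exp(-ch^{-\delta})$. Thus, almost surely and uniformly in $h$,
$$\sum_i\tau_ib_i^2=\sum_iE[\tau_ib_i^2]+o\big(hq(kh)\big).$$
Cutting regime $k$ short changes at most six of the $\xi_J$. By (8) and monotonicity, each changes by $O(h^{-1+\delta})$, which is negligible.

It remains to compute the mean. With $N=\tau_1+\dots+\tau_m$, let
$$\pi_m=E[\tau_1\tau_2^2/N^2],\qquad\pi_m'=E[\tau_1\tau_2\tau_3/N^2].$$
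Writing $\Delta_{ij}=g(V_j)-g(V_i)$, exchangeability gives
$$E[\tau_ib_i^2]=\pi_{m_i}\sum_{j\in I_i}\Delta_{ij}^2+\pi'_{m_i}\sum_{j\ne l\in I_i}\Delta_{ij}\Delta_{il}.$$
Suppose $V_i\in[h,1-h]$. The levels in $I_i$ are asymptotically uniform and $g'$ is uniformly continuous. So the first sum is $m_ih^2(g'(V_i)^2/3+o(1))$ and the second is $o(m_i^2h^2)$. Moreover,
$$m(m-1)(m-2)\pi_m'\le E\sum_j\frac{\tau_j(N-\tau_j)^2}{N^2}\le2ER\le Cq(m),$$
$$\frac{m(m-1)\pi_m}{q(m)}=E\Big[\frac1{q(m)}\sum_j\frac{\tau_j^2(N-\tau_j)}{N^2}\Big].$$

The sums $\sum_{j\le m}(\tau_j/q(m))^l$, $l=1,2,3$, converge jointly in law to $\sum_j\Gamma_j^{-l/\beta}$, where the $\Gamma_j$ are the points of a unit Poisson process on $(0,\infty)$ (LePage et al. (1981)). The variable in the last expectation therefore converges in law to a positive limit. It is at most $2R/q(m)$, so it is uniformly integrable, and its mean tends to some $c_\beta\in(0,\infty)$. Hence
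$$E[\tau_ib_i^2]=\big(c_\beta\,g'(V_i)^2/3+o(1)\big)\,h^2\,\frac{q(m_i)}{m_i}.$$
The remaining levels lie in $O(1)$ boundary cells and contribute $O(h^2q(kh))$. Summing over $i$ gives the lemma, with $c_g=\frac16\,2^{1/\beta}c_\beta\int_0^1g'^2$. Q.E.D.

**Proof of Theorem 1.** By Lemma 2 and Wald's identity, $0<\kappa<2$ whenever $\beta>1/2$. For $0<\kappa<2$, Lemma 1 shows that $\widetilde h_n$ and $\widehat h_n$ minimize functions of the form
$$(1+o_p(1))\Big(B_n(h)+\frac{\lambda}{2h}\Big),$$
with $\lambda=\kappa$ and $\lambda=2-\kappa$, respectively. The ratio of the two leading terms lies between 1 and $(2-\kappa)/\kappa$ for every $h$. This gives (a).

For (b), put $\gamma=1+1/\beta$ and define $h_0$ by $c_gh_0q(T_nh_0)=1/(2\gamma h_0)$. Then $h_0=T_n^{-1/(1+2\beta)+o(1)}$. Since $1/3<1/(1+2\beta)<1/2$, every fixed multiple of $h_0$ eventually lies in $H_n$.

By Lemma 3, the criterion at $h=sh_0$, multiplied by $2h_0$, equals
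$$(1+o_p(1))\Big(\frac{s\,q(sT_nh_0)}{\gamma\,q(T_nh_0)}+\frac\lambda s\Big).$$
The bracket is at least $\lambda/s$, and it is at least $s/\gamma$ when $s\ge1$. It converges locally uniformly to $s^\gamma/\gamma+\lambda/s$. The minimizing $s$ therefore converges in probability to $\lambda^{1/(1+\gamma)}$. This gives $\widehat h_n/\widetilde h_n\to_pr$ and
$$\rho_n\to_p\frac{r^\gamma+\gamma/r}{1+\gamma}=\Lambda(\beta,\kappa).$$
The limit is strictly convex in $\log r$ and has its minimum, equal to one, at $r=1$. Q.E.D.

**Proof of Corollary 1.** On $(0,1]$, $\Lambda(\beta,\cdot)$ is decreasing. Replacing κ by $2-\kappa$ replaces $r$ by $1/r$. Since $\sinh\gamma x\ge\gamma\sinh x$ for $x\ge0$, we have $\Lambda(\beta,\kappa)\le\Lambda(\beta,2-\kappa)$ for $\kappa>1$. By Lemma 2,
$$2-\kappa>2-1/\beta>2\beta-1>a_\beta^2 .$$
So the maximum is attained at $\kappa=a_\beta^2\in(0,1)$. As $\beta\downarrow1/2$ we have $a_\beta^2\to0$, and hence $r\to\infty$. Q.E.D.

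### A.2 Proofs of Section 4

**Proof of Lemma 4.** The upper bound follows from (8) and Proposition 2(iii). By monotonicity, it survives cutting the last regime short.

For the lower bound, choose at least $c/h$ cells with disjoint $J^+$ inside an interval on which $|g'|\ge c_0>0$. Write $q=q(kh)$. Choose $K_0$ so that the total duration in $J^+$ is at most $K_0q$ with probability at least 1/2. For $K>K_0$, let $\mathcal E_J$ be the event that:

- one regime with level in the first third of $J$ and one with level in the last third have durations in $[Kq,2Kq]$;
- all other regimes with levels in $J^+$ have total duration at most $K_0q$.

There are at least $c(kh)^2$ possible pairs. They give disjoint events, each of probability at least $c_K(kh)^{-2}$. Hence $P(\mathcal E_J)$ is bounded away from zero.

On $\mathcal E_J$, if $K$ is large, either long regime $i$ satisfies
$$|b_i|\ge\frac{Kq\,c_0h/6-CK_0qh}{5Kq}\ge ch ,$$
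so $\xi_J\ge c$. The events $\mathcal E_J$ are independent. At least $c/h$ of them therefore occur, except with probability $e^{-c/h}$. Cutting the last regime short affects at most one of these cells. Q.E.D.

**Proof of Theorem 2.** Write $k=T_n$ and $\alpha=1/\beta$. For $\beta\le 1/2$ and every $\varepsilon>0$, Lemma 4 gives, for large $n$,
$$k^{\alpha-\varepsilon}h^{1+\alpha}\le B_n(h)\le k^{\alpha+\varepsilon}h^{2+\alpha/2}\tag{9}$$
when $g$ is nonconstant.

(a) By Step (3) in the proof of Lemma 2, β is the principal Dirichlet eigenvalue on $(-A_\beta,A_\beta)$. This eigenvalue decreases as the interval grows, so $A_\beta$ is strictly decreasing in β.

At $\beta=1/2$ we have $M(\sqrt2)<0$. At $\beta=3/8$ we have $M(\sqrt2)=1-\frac34-\frac5{32}-\cdots$, and each later term is at most a quarter of the preceding one. So $M(\sqrt2)\ge1/24$. By continuity, $A_{\beta^*}^2=2$ for some $\beta^*\in(3/8,1/2)$. Lemma 2 now gives the first assertion.

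Let $\kappa>2$. By Lemma 1,
$$n\,CV_n(h)-\sum_t u_t^2=(1+o_p(1))B_n(h)-\frac{\kappa-2+o_p(1)}{2h}.$$
If $g$ is constant, then $B_n=0$, and we set $\eta=\overline\eta$. Otherwise, choose $\eta$ with $\max\{\overline\eta,2/(1+6\beta)\}<\eta<\underline\eta$. In both cases, using (9) in the second, $B_n(h)=o(1/h)$ uniformly for $h\le k^{-\eta}$.

Since $B_n\ge0$ everywhere, comparison with $h=k^{-\underline\eta}$ gives $\widehat h_n=(1+o_p(1))k^{-\underline\eta}$. By Lemma 1,
$$\frac{d_n(\widehat h_n)}{d_n(k^{-\eta})}=(1+o_p(1))\,k^{\underline\eta-\eta}.$$
For constant $g$, the same lemma gives $d_n(\widetilde h_n)=(1+o_p(1))d_n(k^{-\overline\eta})$.

(b) Here $\kappa=0$. Let $h_1=k^{-2\alpha/(6+\alpha)}$, which lies in $H_n$ because $2\le\alpha\le8/3$. By (9), $B_n(h_1)\le k^\varepsilon/h_1$. Lemma 1 and $CV_n(\widehat h_n)\le CV_n(h_1)$ give $\widehat h_n\ge k^{-o_p(1)}h_1$. By (9) again,
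$$B_n(\widehat h_n)\ge k^{\alpha(4-\alpha)/(6+\alpha)-o_p(1)}\ge k^{16/39-o_p(1)}.$$
By (4), $n\,d_n\ge B_n-C\sqrt{B_n}\log k$. So the same lower bound holds for $n\,d_n(\widehat h_n)$.

Now take $h_2=k^{-(4\alpha-2)/(3\alpha+4)}$, which also lies in $H_n$. We have $n\,d_n(h_2)\le2B_n(h_2)+2\|\Pi z\|^2$, and the mean of $\|\Pi z\|^2$ over the signs is $U_3$. Three facts bound $U_3$.

- In a completed regime, $S_i$ is a Brownian increment over at most one unit of time following a zero. Hence $\max_{i<k}S_i^2=O(\log k)$ almost surely.
- The terms involving $S_k$ add up to at most $2\zeta_k$, because $\|\Pi\|_{op}^2\le2$.
- For small $\varepsilon>0$, a given cell contains no regime $i<k$ of duration at least $k^{-\varepsilon}(kh_2)^\alpha$ with probability at most $\exp(-ck^{\varepsilon\beta})$. So almost surely $\min_iN_i\ge k^{-\varepsilon}(kh_2)^\alpha$ for all large $k$.

With (3), these give $U_3\le k^{o(1)}\big((kh_2)^{1-\alpha}/h_2+1\big)$. Markov's inequality and (9) yield
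$$n\,d_n(h_2)\le k^{(\alpha^2-3\alpha+4)/(3\alpha+4)+o_p(1)}\le k^{7/27+o_p(1)}.$$
The result follows because $16/39-7/27>1/7$. Q.E.D.

### A.3 Proofs of Section 5

**Proof of Theorem 3.** Let $k=T_n$ and $h=k^{-\overline\eta}$. By Hoeffding's inequality for the signs, with probability approaching one, $|\sum_{j\in I_i}S_j|\le C\sqrt{N_i}\log k$ for all $i$. Therefore
$$\max_i|\widehat g_h(V_i)-g(V_i)|\le Ch+C(kh)^{-1/2}\log k .$$
It follows that $\widehat S_i-S_i=o_p(1)$, uniformly over regimes with $\tau_i\le\log k$.

For deterministic $k$, the variables $S_i^21\{\tau_i\le\log k\}$ and $\tau_i1\{\tau_i\le\log k\}$ have fourth moments $O(\log^4k)$. Their averages over $i<k$ thus have fourth central moments $O(k^{-2}\log^4k)$, and they differ from their means by $o(1)$ almost surely. The mean of the second variable is bounded away from zero. Assumption 1.3 and the triangle inequality in $\ell^2$ now give $\widehat\kappa\to_p\kappa$.

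By Lemma 1 and $\kappa>0$, uniformly on $H_n$,
$$n\,CV_n^*(h)-\sum_tu_t^2=(1+o_p(1))\Big(B_n(h)+\frac\kappa{2h}\Big)=(1+o_p(1))\,n\,d_n(h).$$
The conclusion follows by comparing $h_n^*$ with $\widetilde h_n$. Q.E.D.
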